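# Optimal Iterative Refinement for Linear Systems with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods for a linear system with missing entries stall at an error proportional to the size of the solution. Such an error is normally removed by restarting from the residual, but here the residual depends on the missing entries. We ask how many exact residuals are needed. We answer the question for consistent Gaussian $m\times n$ systems in which each entry is observed with probability $p$, and find a sharp threshold at $pm=n$. Above it, a simple refinement scheme reduces the squared error at the rate $\frac{(1-p)n}{p(m-n)}$ per residual, and no adaptive method has a better rate. Below it, a bounded number of residuals brings the relative squared error arbitrarily close to $1-pm/n$, and any fixed improvement requires $\Omega(n)$ of them.

## 1 Introduction

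Large data matrices are often incomplete, and one would like to solve the associated linear systems without first completing them. Ma and Needell [19] proposed a debiased stochastic gradient method, mSGD, for this purpose. Even for consistent systems, their fixed step size bound has a convergence horizon proportional to $\|x_\star\|^2$, where $x_\star$ is the solution. An error of this form suggests iterative refinement: compute the residual, solve for the correction, and repeat. However, the residual cannot be computed from the observed entries. This work treats exact residuals as a scarce resource and determines how many are required.

Consider a consistent system $Ax_\star=b$ with $A\in\mathbb R^{m\times n}$ and $m>n$. We are given $b$, a binary mask $D$, and the element-wise product $\tilde A=D\circ A$. We may also request the residual $b-Av$, or equivalently the *product* $Av$, for vectors $v$ of our choice. In the survey example of [19], a product is a follow-up question that asks every participant for one weighted total of their ratings. As another example, $A$ may describe a partly calibrated device that can be run on chosen inputs. Neither example gives access to $A^T$. The problem is

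$$
\begin{aligned}
&\text{Given } \tilde A,\ D,\ b \text{ and adaptively chosen products } Av_1,\dots,Av_k,\\
&\text{find } \hat x \text{ with } \|\hat x-x_\star\|^2\le\epsilon .
\end{aligned}\tag{1}
$$

Since $n$ products reveal $A$, the question is when far fewer suffice.

**Contributions.** For Gaussian systems with $m$ proportional to $n$, we determine the smallest limiting error attainable with any fixed number of products and give a method that attains it. When $pm>n$, we find the number of products needed for high accuracy, including its leading constant. When $pm<n$, we find the exact error below which linearly many products are needed. The lower bound applies to all adaptive randomized methods, with no restriction on computation or memory.

### 1.1 Missing Data and Matrix-Vector Products

The mSGD method has been extended to averaged iterates [22], incomplete right hand sides [10], and block-missing data [16]. Statistical lower bounds for regression with missing covariates appear in [21, 24]. These works use the incomplete data alone, which corresponds to $k=0$ in (1).

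At the other extreme, no entries are known and only products are available. Halikias, Hochstenbach, and Townsend [13] study what such transpose-free access can determine. Dereziński, Epperly, and Meyer [8] prove that $\lceil n/2\rceil$ products are needed for constant accuracy, even when $A$ is orthogonal. Our results show that a linear lower bound survives the disclosure of a constant fraction of the entries, and they locate the fraction at which it disappears. We are not aware of earlier complexity results that combine the two kinds of access.

The iteration we use is a regularized form of classical defect correction [23]. It is related to methods with a mismatched adjoint, for which [18] gives convergence conditions and [9] restores convergence by a shift. Those results concern particular iterations. Our threshold also has a spectral analogue: the spectrum of a product of two correlated Gaussian matrices reaches the origin when their squared correlation equals $n/m$ [1].

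Our error recursion is a state evolution in the sense of [4]. Celentano, Montanari, and Wu [7] proved that such a recursion bounds the error of general first order methods with a fixed number of iterations. Here the hidden part of the matrix has a different covariance in every row, the number of products may be proportional to $n$, and the error may be exponentially small. We treat this case by combining adaptive Gaussian conditioning, as in [4, 5], with a Hardy-type variant of the van Trees inequality [11].

**Outline.** Section 2 derives the method and states the main results. Section 3 evaluates them for the dimensions used in [19], and Section 4 concludes. All proofs are in the Appendix.

## 2 Iterative Refinement for Missing Data

As in the synthetic experiments of [19], the entries of $A$ are i.i.d. standard Gaussian. The entries $\delta_{ij}$ of $D$ are i.i.d. Bernoulli with parameter $p\in(0,1)$. The mask is drawn once and never resampled. Unless stated otherwise, $x_\star\sim N(0,I/n)$, so that $\|x_\star\|\to1$. The objects $A$, $D$, and $x_\star$ are independent. We fix $p$ and let $n\to\infty$ with $m/n\to\gamma\in(1,\infty)$.

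**Notation.** Let $q=1-p$, and let $E=A-\tilde A$ be the missing part of $A$. The rows $\tilde A_i$ and $E_i$ are written as column vectors. Let $\bar D$ have entries $\bar\delta_{ij}=1-\delta_{ij}$, and let $M_i=\operatorname{diag}(\bar\delta_{i1},\dots,\bar\delta_{in})$ be the projection onto the coordinates missing from row $i$. Set

$$
H=\frac{\tilde A^T\tilde A}{qn},\qquad R(s)=(H+sI)^{-1}.
$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$, and $e_i$ for the standard basis vectors. A *method with $k$ products* is any measurable, possibly randomized, rule for choosing $v_1,\dots,v_k$ and $\hat x$ in (1).

### 2.1 The method

A first attempt is to restart mSGD from each exact residual. For a fixed mask, the mSGD direction averaged over the rows is the gradient of a quadratic with Hessian

$$
\frac1{mp^2}\Big(\tilde A^T\tilde A-q\operatorname{diag}(\tilde A^T\tilde A)\Big).
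$$

By the Bai–Yin theorem [2], the smallest eigenvalue of this matrix tends to $((1-\gamma^{-1/2})^2-q)/p$; see also [17]. The inner problem is therefore nonconvex whenever

$$
\gamma<\frac{(1+\sqrt q)^2}{p^2}. \tag{2}
$$

We instead drop the diagonal correction. The product $Ax_k$ reveals $Ex_k=Ax_k-\tilde Ax_k$, and

$$
b-Ex_k=\tilde Ax_\star+E(x_\star-x_k). \tag{3}
$$

This is a regression problem with the known matrix $\tilde A$. Its noise has variance about $q\|x_\star-x_k\|^2$ per entry, so the noise shrinks as the iterates improve. Solving (3) by ridge regression gives Algorithm 1.

> **Algorithm 1** Iterative Refinement for Missing Data (mIR)
>
> **Input:** $\tilde A$, $b$, $p$, and parameters $\lambda_k\ge0$.
>
> 1. Set $x_0=0$.
> 2. For $k=0,1,2,\dots$, request $Ax_k$ (unless $k=0$) and set
> $$x_{k+1}=\arg\min_x\ \big\|\tilde A(x-x_k)-(b-Ax_k)\big\|^2+qn\lambda_k\|x\|^2 .$$

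The iterate $x_{k+1}$ uses $k$ products. The inner problem involves only $\tilde A$, so low memory row or column action methods [15] apply to it. We assume that it is solved exactly. With $P_k=R(\lambda_k)\tilde A^T/(qn)$, equation (3) shows that the error $d_k=x_\star-x_k$ satisfies

$$
d_{k+1}=\lambda_kR(\lambda_k)x_\star-P_kEd_k. \tag{4}
$$

### 2.2 Main Results

Let $\nu$ be the limiting spectral distribution of $H$, and let $h(s)=\int(\lambda+s)^{-1}d\nu(\lambda)$ for $s\ge0$. By the Marchenko–Pastur law [20], $h(s)$ is the positive root of

$$
ps\,h^2+\big(qs+p(\gamma-1)\big)h-q=0. \tag{5}
$$

The function $h$ is strictly decreasing, while $\varphi(s)=s\,h(s)$ is increasing and smaller than $1$. Define

$$
\rho=h(0)=\frac{1-p}{p(\gamma-1)},\qquad s_0=1,\qquad s_{k+1}=\varphi(s_k).
$$

Note that $\rho<1$ exactly when $p\gamma>1$. By (5), $h(s)=1$ exactly when $s=1-p\gamma$. Hence $s_k$ decreases to $\max(1-p\gamma,0)$.

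The analysis uses three properties of the observed data. In them, $a,a'>0$ depend only on $p$ and $\gamma$, and each $o(1)$ is bounded by one deterministic null sequence.

- **(R1)** $aI\preceq H\preceq a'I$.
- **(R2)** For all $i$ and all $s\in[0,1]$,
$$\tfrac1n\operatorname{tr}M_i=q+o(1),\qquad \tfrac1n\operatorname{tr}R(s)=h(s)+o(1),\qquad \tfrac1n\operatorname{tr}(M_iR(s))=qh(s)+o(1).$$
- **(R3)** For all $j$, $\sum_i\bar\delta_{ij}\|\tilde A^\dagger e_i\|^2=\rho+o(1)$, where $\tilde A^\dagger$ is the pseudoinverse.

We call $(\tilde A,D)$ *regular* if these hold. Lemma 1 shows that this happens with probability tending to one.

The first theorem describes mIR with updating parameters.

**Theorem 1.** *Choose $\lambda_k=s_k$ in Algorithm 1. For every fixed $k\ge0$,*

$$
\|x_{k+1}-x_\star\|^2\to s_{k+1}\quad\text{in probability.}
$$

The next theorem treats the fixed choice $\lambda_k=0$. It holds for all iteration counts and all consistent right hand sides at once, and it has no horizon.

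**Theorem 2.** *Let $p\gamma>1$ and $\rho'\in(\rho,1)$, and choose $\lambda_k=0$. There is a constant $C=C(p,\gamma,\rho')$ such that, with probability tending to one over $(A,D)$,*

$$
\|x_k-x_\star\|^2\le C(\rho')^k\|x_\star\|^2\qquad\text{for all } k\ge0 \text{ and all } x_\star\in\mathbb R^n .
$$

Our main result says that neither theorem can be improved by another method. For $\eta\in(0,1)$, define $s^\eta_0=1-\eta$ and $s^\eta_{k+1}=(1-\eta)\varphi(s^\eta_k)$.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c=c(p,\gamma,\eta)>0$ such that the following holds for all large $n$. If $(\tilde A,D)$ is regular, then every method with $k\le cn$ products satisfies*

$$
\mathbb E\big[\|\hat x-x_\star\|^{-2}\,\big|\,\tilde A,D\big]\le \frac1{s^\eta_{k+1}} .
$$

*In particular, given $(\tilde A,D)$, its mean squared error is at least $s^\eta_{k+1}$, and it solves (1) with probability at most $\epsilon/s^\eta_{k+1}$.*

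The loss in Theorem 3 is a factor $1-\eta$ per product, with no additive term. The bound therefore remains informative for exponentially small errors.

We now translate these results into counts of products. Call a tolerance *attainable* with $k$ products if some method solves (1) with probability tending to one.

**Corollary 4.**

1. *Let $p\gamma>1$, and let $\epsilon=\epsilon_n\to0$ with $\log(1/\epsilon)=o(n)$. Put $k_\epsilon=\log(1/\epsilon)/\log(1/\rho)$. For each fixed $\alpha\in(0,1)$, the tolerance $\epsilon$ is attainable with $(1+\alpha)k_\epsilon$ products and is not attainable with $(1-\alpha)k_\epsilon$ products.*
2. *Let $p\gamma=1$. The least number of products with which a fixed $\epsilon$ is attainable is $(1+o(1))(1-p)/\epsilon$ as $\epsilon\to0$.*
3. *Let $p\gamma<1$. Every fixed $\epsilon>1-p\gamma$ is attainable with a bounded number of products. For every fixed $\epsilon\in(0,1-p\gamma)$ there is $c>0$ such that $\epsilon$ is not attainable with $cn$ products.*

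**Remark 1.** The threshold $pm=n$ is the point at which about $n^2$ entries are observed. For small $p$, it asks for $n/p$ rows. By (2), the debiased inner problem needs about $4n/p^2$ rows just to be convex.

**Comparison with complete rows.** Suppose that the $pmn$ observed entries formed $pm$ complete rows. The minimum norm solution of those equations would have limiting squared error $\max(1-p\gamma,0)$, which is also the limit of $s_k$. In this sense, a few exact residuals make scattered entries worth as much as complete rows, and $o(n)$ residuals cannot make them worth more.

## 3 Examples

The synthetic experiments of [19] use $m=1000$ and $n=200$, so $\gamma=5$ and the threshold is $p=0.2$. The table lists the optimal limiting squared errors at this aspect ratio. The values are computed from (5) and are not simulations.

| $p$ | no products | one product | two products | behavior of $s_k$ |
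|---|---|---|---|---|
| 0.7 | 0.0947 | 0.0100 | 0.00107 | linear convergence, $\rho=3/28$ |
| 0.3 | 0.349 | 0.164 | 0.0855 | linear convergence, $\rho=7/12$ |
| 0.2 | 0.472 | 0.305 | 0.224 | $s_k\sim0.8/k$ |
| 0.1 | 0.659 | 0.565 | 0.529 | $s_k\to0.5$ |

At the limiting rate, reducing the squared error by a factor of $10^6$ takes about 6 products when $p=0.7$ and about 26 when $p=0.3$. For $p=0.3$, mIR converges linearly as soon as $\gamma>10/3$, while the debiased inner problem remains nonconvex until $\gamma\approx37.5$.

## 4 Conclusion

We have determined how many exact residuals are needed to solve a consistent Gaussian system with missing entries. With more than about $n^2$ observed entries, refinement with the zero-filled matrix converges at the best possible rate. With fewer, the squared error $1-pm/n$ separates a bounded number of residuals from a linear number. We have not determined the constant in the linear regime, and our results do not cover inconsistent systems or correlated columns.

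## 5 Appendix

Lemma 1 verifies regularity. Lemma 2 describes what a method knows after $t$ products, and Lemma 3 converts that description into a bound on its error. We then prove Theorem 3, followed by Theorems 1 and 2 and the corollary.

**Lemma 1.** *The pair $(\tilde A,D)$ is regular with probability tending to one.*

*Proof.* The entries of $\tilde A$ are i.i.d. with mean zero, variance $p$, and finite fourth moment. By [2], the extreme eigenvalues of $H$ tend to $(p/q)(\sqrt\gamma\pm1)^2$, which gives (R1). Hoeffding's inequality gives the first part of (R2).

Fix $s>0$. The second part of (R2) at $s$ is the Marchenko–Pastur law. Let $R^{(i)}$ be $R(s)$ computed without row $i$. It is independent of $M_i$, has norm at most $1/s$, and differs from $R(s)$ by a matrix of rank at most one and norm at most $1/s$. Apply Hoeffding's inequality to $\sum_j(\bar\delta_{ij}-q)R^{(i)}_{jj}$ and take a union bound. With probability tending to one,

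$$
\max_i\big|\operatorname{tr}\big((M_i-qI)R(s)\big)\big|=O(\sqrt{n\log n}).
$$

Under (R1), the normalized traces are $a^{-2}$-Lipschitz in $s\ge0$. The convergence is therefore uniform on $[0,1]$.

For (R3), let $K=\tilde A\tilde A^T/(qn)$, so that $\|\tilde A^\dagger e_i\|^2=(K^\dagger)_{ii}/(qn)$. Under (R1), $K^\dagger$ is within $2s/a^2$ in norm of

$$
K(K+sI)^{-2}=(K+sI)^{-1}-s(K+sI)^{-2}.
$$

This matrix has norm at most $1/s$. Deleting column $j$ of $\tilde A$ changes it by a matrix of rank at most three and norm at most $1/s$. The same Hoeffding argument, followed by $s\to0$, shows that the sum in (R3) equals $\frac1n\operatorname{tr}K^\dagger+o(1)=\rho+o(1)$, uniformly in $j$. ∎

From now on we condition on a regular pair $(\tilde A,D)$, and all estimates are uniform over such pairs. The rows $E_i$ are then independent standard Gaussian vectors on the ranges of the $M_i$.

Consider a method with $k\le qn/2$ products. By conditioning on its random seed, we may assume that it is deterministic. Write $x=x_\star$. For each row $i$, apply Gram–Schmidt to $M_iv_1,M_iv_2,\dots$ to obtain orthonormal vectors $f_{i,1},f_{i,2},\dots$ in the range of $M_i$. If $M_iv_t$ gives no new direction, choose $f_{i,t}$ by a fixed rule.

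In round $t$ we reveal the numbers $y_{i,t}=\langle E_i,f_{i,t}\rangle$. Together with earlier rounds, they determine $Av_t$. Let $Y_t$ consist of $b$ and all $y_{i,j}$ with $j\le t$. Note that $f_{i,t+1}$ is a function of $Y_t$. Define

$$
\Pi_{i,t}=M_i-\sum_{j\le t}f_{i,j}f_{i,j}^T,\qquad u_{i,t}=\Pi_{i,t}x,\qquad \sigma_{i,t}=\|u_{i,t}\|,
$$

$$
\beta_{i,t}=\frac{\langle E_i,u_{i,t}\rangle}{\sigma_{i,t}^2},\qquad \Delta_{i,t}=\sum_{j\le t}y_{i,j}f_{i,j}+\beta_{i,t}u_{i,t}.
$$

Here $\sigma_{i,t}$ is the noise level left in equation $i$. The vector $\Delta_{i,t}$ is the projection of $E_i$ onto $V_{i,t}=\operatorname{span}(M_ix,f_{i,1},\dots,f_{i,t})$.

We use the filtration that reveals $x$, then $b_1,\dots,b_m$, then $y_{1,1},\dots,y_{m,1}$, and so on, one row at a time. Processes indexed by $i$ start at zero and move only when row $i$ is revealed.

**Lemma 2.** *Let $\psi$ be the standard normal density. For $0\le t\le k$, all $\sigma_{i,t}$ are almost surely positive, and the following hold.*

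(a) *Given $(x,Y_t)$, the vectors $E_i-\Delta_{i,t}$ are independent and standard Gaussian on $\operatorname{range}(M_i)\cap V_{i,t}^\perp$. Moreover, $\|\Delta_{i,t}\|^2$ has the $\chi^2_{t+1}$ distribution.*

(b) *Given $x$, the density of $Y_t$ is $\prod_i\ell_{i,t}$, where*

$$
\ell_{i,t}=\frac1{\sigma_{i,t}}\,\psi\!\left(\frac{b_i-\langle\tilde A_i+\sum_{j\le t}y_{i,j}f_{i,j},\,x\rangle}{\sigma_{i,t}}\right)\prod_{j\le t}\psi(y_{i,j}).
$$

(c) *The increments of $\beta_{i,t}$ are conditionally centered Gaussian, and their conditional variances up to round $t$ sum to $\sigma_{i,t}^{-2}$.*

(d) *The gradient $S_{i,t}=\nabla_x\log\ell_{i,t}$, taken with $Y_t$ fixed, has conditionally centered increments and equals*

$$
S_{i,t}=\beta_{i,t}(\tilde A_i+\Delta_{i,t})-u_{i,t}/\sigma_{i,t}^2 .
$$

*Proof.* For $t=0$, all claims follow from $b_i=\langle\tilde A_i,x\rangle+\langle E_i,M_ix\rangle$. Assume them for $t$.

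By (b), $x$ has a density given $Y_t$. Since $\Pi_{i,t+1}$ is a nonzero function of $Y_t$, we have $\sigma_{i,t+1}>0$ almost surely. Hence $V_{i,t+1}$ has one more dimension than $V_{i,t}$. Given $(x,Y_t)$, revealing $y_{i,t+1}$ is equivalent to revealing the coordinate of $E_i$ in the new orthogonal direction. These coordinates are independent standard normal variables, which proves (a).

For fixed $x$ and fixed orthonormal vectors $f_{i,j}$, the function $\ell_{i,t}$ is the joint density of $(b_i,y_{i,1},\dots,y_{i,t})$. By (a), the conditional law of $y_{i,t+1}$ is the same as if the $f_{i,j}$ had been fixed in advance. Its density is therefore $\ell_{i,t+1}/\ell_{i,t}$, which proves (b).

This ratio is a Gaussian density whose mean and variance are smooth in $x$ wherever $\sigma_{i,t+1}>0$. Its logarithmic gradient thus has mean zero. The numerator in the first $\psi$ of (b) equals $\beta_{i,t}\sigma_{i,t}^2$, and differentiating gives the formula in (d).

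For (c), drop the index $i$. By (a), $\Pi_tE=\beta_tu_t+\xi$, where $\xi$ is standard Gaussian on $\operatorname{range}(\Pi_t)\cap u_t^\perp$. Since $\langle u_t,u_{t+1}\rangle=\sigma_{t+1}^2$, we get $\beta_{t+1}-\beta_t=\langle\xi,u_{t+1}\rangle/\sigma_{t+1}^2$. Its conditional variance is

$$
\frac{\sigma_{t+1}^2-\sigma_{t+1}^4/\sigma_t^2}{\sigma_{t+1}^4}=\sigma_{t+1}^{-2}-\sigma_t^{-2}.\qquad∎
$$

By Lemma 2(b), the logarithmic gradient of the density of $x$ given $Y_t$ is

$$
\Xi_t=-nx+\sum_iS_{i,t}.
$$

**Lemma 3.** *Let $2\le r\le3$, and suppose that $\Xi_t\in L^r$. Let $R$ be a fixed positive definite matrix and $M$ a fixed orthogonal projection. Let the vector $z$ and the orthogonal projection $\Pi$ be functions of $Y_t$, with $\Pi\preceq M$ and $\operatorname{rank}(M-\Pi)\le k$. If the denominator below is positive, then*

$$
\left\|\frac1{\|\Pi(x-z)\|}\right\|_{L^r}\le\frac{\|MR\,\Xi_t\|_{L^r}}{\operatorname{tr}(MR)-(k+3)\|R\|}.
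$$

*Proof.* For $\tau>0$, set $u=\Pi(x-z)$, $\omega=(\|u\|^2+\tau)^{-1/2}$, and $F=\omega^rRu$. The field $F$ and its derivative in $x$ are bounded, and

$$
\operatorname{div}_xF=\omega^r\operatorname{tr}(R\Pi)-r\omega^{r+2}\langle u,Ru\rangle\ge\omega^r\big(\operatorname{tr}(MR)-(k+3)\|R\|\big).
$$

The density of $x$ given $Y_t$ is smooth outside the kernels of the $\Pi_{i,t}$. These have codimension at least two, so almost every line parallel to a coordinate axis avoids them. The gradient of the density is integrable for almost every $Y_t$, because $\Xi_t\in L^1$. We may therefore integrate by parts along such lines. Using $u=Mu$, $\omega\|u\|\le1$, and Hölder's inequality,

$$
\mathbb E\operatorname{div}_xF=-\mathbb E\big[\omega^r\langle u,MR\,\Xi_t\rangle\big]\le\|\omega\|_{L^r}^{r-1}\,\|MR\,\Xi_t\|_{L^r}.
$$

Combine the two displays, divide by $\|\omega\|_{L^r}^{r-1}$, and let $\tau\to0$. ∎

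### 5.1 Proof of Theorem 3

We use Burkholder's inequality [6]. If $X$ is a martingale in a Euclidean space that starts at zero, $[X]$ is its quadratic variation, and $r\ge2$, then at any fixed time

$$
(r-1)^{-1}\big\|[X]^{1/2}\big\|_{L^r}\le\|X\|_{L^r}\le(r-1)\big\|[X]^{1/2}\big\|_{L^r}. \tag{6}
$$

This holds in discrete time and for continuous martingales. The constants tend to $1$ as $r\to2$, so we work with exponents just above $2$.

**Choice of exponents.** Fix $\theta\in(0,1)$ with $(1+\theta)^{11}\le(1-\eta)^{-1}$. Let $c\le q/2$ be a small constant to be chosen, and put

$$
J=\lfloor cn\rfloor+1,\qquad N=\frac{2(2+\theta)J}{\theta},\qquad \frac1{r_t}=\frac1{2+\theta}+\frac tN\quad(0\le t\le J).
$$

The exponents decrease from $r_0=2+\theta$ to $r_J=2$. We prove by induction on $t\le k$ that

$$
\max_i\|1/\sigma_{i,t}\|_{L^{r_t}}^2\le\frac1{q\,s^\eta_t}. \tag{7}
$$

For $t=0$, the variable $n\sigma_{i,0}^2$ is $\chi^2$ with $\operatorname{tr}M_i$ degrees of freedom. Hence $\|1/\sigma_{i,0}\|_{L^4}^2\le n/(\operatorname{tr}M_i-4)$, and (7) follows from (R2) for large $n$.

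Assume (7) for some $t\le k$. Let $M$ be any of $I,M_1,\dots,M_m$, and write

$$
s=s_t^\eta,\qquad w=(qs)^{-1/2},\qquad r=r_{t+1},\qquad R=R(s),\qquad T=MR.
$$

**One row.** Interpolate the Gaussian increments in Lemma 2(c) by independent Brownian bridges. This makes $\beta_{i,t}$ the endpoint of a continuous martingale with quadratic variation $\sigma_{i,t}^{-2}$. By (6) and (7),

$$
\|\beta_{i,t}\|_{L^{r_t}}\le(1+\theta)w.
$$

By Lemma 2(a) and the moments of the $\chi^2$ distribution, $\|\Delta_{i,t}\|_{L^N}\le\sqrt{t+1+N}\le\sqrt{2N}$. Since $1/r=1/r_t+1/N$, Lemma 2(d) and Hölder's inequality give

$$
\|TS_{i,t}\|_{L^r}\le(1+\theta)\,w\Big(\|T\tilde A_i\|+\|R\|\big(\sqrt{2N}+1\big)\Big). \tag{8}
$$

The same bound holds in earlier rounds, because $\sigma_{i,t}$ is nonincreasing in $t$. Taking $M=I$ shows that each $S_{i,\cdot}$ is an $L^r$ martingale up to round $t$, and that $\Xi_t\in L^r$.

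**All rows.** The martingales $S_{i,\cdot}$ move at different times. The quadratic variation of $T\Xi$ is therefore $n^2\|Tx\|^2+\sum_i[TS_i]$. Both sides of (6) and the triangle inequality in $L^{r/2}$ yield

$$
\|T\Xi_t\|_{L^r}^2\le(1+\theta)^4\Big(n^2\|Tx\|_{L^r}^2+\sum_i\|TS_{i,t}\|_{L^r}^2\Big).
$$

A standard normal variable has squared $L^r$ norm at most $r-1$. Diagonalizing $T^TT$ thus gives $n^2\|Tx\|_{L^r}^2\le(1+\theta)n\|T\|_F^2$. Our choice of $R$ gives the identity

$$
n\|T\|_F^2+w^2\sum_i\|T\tilde A_i\|^2=\frac ns\operatorname{tr}\big(MR(sI+H)R\big)=\frac ns\operatorname{tr}(MR).
$$

Substituting (8) and using the triangle inequality in $\mathbb R^{m+1}$, we obtain

$$
\|T\Xi_t\|_{L^r}\le\frac{(1+\theta)^3}{\sqrt s}\Big(\sqrt{n\operatorname{tr}(MR)}+\sqrt{m/q}\;\|R\|\big(\sqrt{2N}+1\big)\Big).
$$

By (R1), $\|R\|\le1/a$. By (R2), $\operatorname{tr}(MR)\ge qh(1)n/2$ for large $n$. The ratio of the second term to the first is therefore $O(\sqrt{N/n})$, uniformly in $s\in(0,1]$. We can thus choose $c$, depending only on $p$, $\gamma$, and $\theta$, so that for large $n$

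$$
\|T\Xi_t\|_{L^r}\le(1+\theta)^4\sqrt{\frac{n\operatorname{tr}(MR)}s},\qquad \operatorname{tr}(MR)-(k+3)\|R\|\ge\frac{\operatorname{tr}(MR)}{1+\theta}.
$$

Neither $c$ nor the required size of $n$ depends on $t$.

**Closing the induction.** For any $\Pi$ and $z$ as in Lemma 3, we now have

$$
\left\|\frac1{\|\Pi(x-z)\|}\right\|_{L^r}^2\le\frac{(1+\theta)^{10}\,n}{s\operatorname{tr}(MR)}. \tag{9}
$$

If $t<k$, take $M=M_i$, $z=0$, and $\Pi=\Pi_{i,t+1}$, which is a function of $Y_t$. By (R2), $\operatorname{tr}(M_iR)\ge nqh(s)/(1+\theta)$. The right side of (9) is then at most $(1+\theta)^{11}/(q\varphi(s))\le1/(qs^\eta_{t+1})$. This is (7) for $t+1$.

If $t=k$, take $M=\Pi=I$ and $z=\hat x$. In the same way, the right side of (9) is at most $1/s^\eta_{k+1}$. Since $r_{k+1}\ge2$, this proves the main inequality. The last two claims follow from Jensen's and Markov's inequalities. ∎

### 5.2 Proof of Theorem 1

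We first show by induction on $k$ that

$$
\mathbb E\|d_k\|^2=s_k+o(1),\qquad \mathbb E\|M_id_k\|^2=qs_k+o(1)\quad\text{uniformly in } i. \tag{10}
$$

For $k=0$, we have $d_0=x_\star$, and (10) follows from (R2). Assume (10) for $k$.

Write $E=\bar D\circ G$ with $G$ standard Gaussian, and let $\partial_{ij}$ be the derivative in $G_{ij}$. For a polynomial vector field $U$ of $G$, put $U^\sharp=\langle G,U\rangle-\operatorname{div}U$. Gaussian integration by parts gives the standard identities

$$
\mathbb E\,U^\sharp=0,\qquad \mathbb E[U^\sharp V^\sharp]=\mathbb E\langle U,V\rangle+\mathbb E\operatorname{tr}(\nabla U\,\nabla V). \tag{11}
$$

Differentiating (4) gives

$$
\partial_{ij}d_k=\bar\delta_{ij}\sum_{t<k}(d_t)_j\,W_te_i,\qquad W_t=-(-P_{k-1}E)\cdots(-P_{t+1}E)P_t .
$$

By (R1), $\|P_t\|=O(n^{-1/2})$. Also, $\|E\|/\sqrt n$ has bounded moments of every order. Hence the same is true of $\|d_t\|$ and $\sqrt n\|W_t\|$.

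Define the $m\times m$ matrices $Q^{t,t'}=\bar D\operatorname{diag}(d_t)W_{t'}$. Each row of $Q^{t,t'}$ has norm at most $\|d_t\|\|W_{t'}\|$, so $\mathbb E\|Q^{t,t'}\|_F^2=O(1)$.

Split $Ed_k=\xi+\zeta$, where

$$
\zeta_i=\sum_j\partial_{ij}(d_k)_j=\sum_{t<k}Q^{t,t}_{ii}.
$$

Then $\mathbb E\|P_k\zeta\|^2=O(1/n)$. Moreover, $\xi_i=U^\sharp$ for the field $U$ whose $i$th row is $M_id_k$ and whose other rows vanish. Applying (11) given $x_\star$, we find $\mathbb E[\xi\mid x_\star]=0$ and

$$
\mathbb E[\xi_i\xi_l]=\mathbf 1_{i=l}\,\mathbb E\|M_id_k\|^2+\sum_{t,t'<k}\mathbb E\big[Q^{t,t'}_{il}Q^{t',t}_{li}\big].
$$

Let $M$ be any of $I,M_1,\dots,M_m$, and let $R=R(s_k)$. The entries of $P_k^TMP_k$ are $O(1/n)$. By Cauchy–Schwarz, the last sum therefore contributes $O(1/n)$ to $\mathbb E\|MP_k\xi\|^2$. Using (4), (10), and $P_kP_k^T=RHR/(qn)$, we get

$$
\begin{aligned}
\mathbb E\|Md_{k+1}\|^2&=\frac{s_k^2}n\operatorname{tr}(MR^2)+qs_k\operatorname{tr}(MP_kP_k^T)+o(1)\\
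&=\frac{s_k}n\operatorname{tr}(MR)+o(1).
\end{aligned}
$$

By (R2), this is (10) for $k+1$.

It remains to show concentration. Let $Z=\|d_{k+1}\|^2/s_{k+1}$, so that $\mathbb EZ\to1$. For fixed $k$, we have $s_{k+1}^\eta\to s_{k+1}$ as $\eta\to0$. Theorem 3 therefore gives $\limsup\mathbb EZ^{-1}\le1$. It follows that

$$
\mathbb E\frac{(Z-1)^2}{Z}=\mathbb EZ+\mathbb EZ^{-1}-2\to0,
$$

so $Z\to1$ in probability. Lemma 1 removes the conditioning. ∎

### 5.3 Proof of Theorem 2

We use the following result of Bandeira, Boedihardjo, and van Handel.

**Lemma 4** ([3], Theorem 2.1). *Let $X=B_0+\sum_\alpha g_\alpha B_\alpha$, where the $B$'s are self-adjoint $d\times d$ matrices and the $g_\alpha$ are independent standard normal variables. Let $X_{\rm free}=B_0\otimes1+\sum_\alpha B_\alpha\otimes\mathsf s_\alpha$, where $(\mathsf s_\alpha)$ is a free semicircular family. Put $\sigma^2=\|\sum_\alpha B_\alpha^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within*

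$$
C\big(\sqrt{v\sigma}\,(\log d)^{3/4}+vt\big)
$$

*of the spectrum of $X_{\rm free}$. Here $C$ is universal.*

We apply the lemma to self-adjoint dilations, a device also used in [14]. We bound the free model by splitting it into creation and annihilation parts, as in [12].

Let $P=\tilde A^\dagger$ and $X=PE$. By (4), $d_k=(-X)^kx_\star$, so it suffices to bound $\|X^k\|$. We have $X=\sum_\alpha g_\alpha B_\alpha$, where $\alpha=(i,j)$ runs over the missing positions and $B_\alpha=Pe_ie_j^T$.

**The free model.** Realize the semicircular family on the full Fock space as $\mathsf s_\alpha=L_\alpha+L_\alpha^*$, where $L_\alpha^*L_{\alpha'}=\mathbf 1_{\alpha=\alpha'}$. Then $X_{\rm free}=X_++X_-$, with

$$
X_+=\sum_\alpha B_\alpha\otimes L_\alpha,\qquad X_-=\sum_\alpha B_\alpha\otimes L_\alpha^* .
$$

We need three estimates. First, $X_+^*X_+=\sum_\alpha B_\alpha^TB_\alpha\otimes1$. The matrix $\sum_\alpha B_\alpha^TB_\alpha$ is diagonal, and its entries are the sums in (R3). Hence $\|X_+\|^2\le\rho+o(1)$.

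Second, $X_-^k(X_-^k)^*=\Gamma^k(I)\otimes1$, where $\Gamma$ is the order-preserving map

$$
\Gamma(Y)=\sum_\alpha B_\alpha YB_\alpha^T=P\operatorname{diag}\big(\operatorname{tr}(M_1Y),\dots,\operatorname{tr}(M_mY)\big)P^T .
$$

Since $PP^T=R(0)/(qn)$, we have $\Gamma(I)\preceq R(0)/q$. By (R2), $\Gamma(R(0))\preceq(\rho+o(1))R(0)$. Thus $\|X_-^k\|^2\le(qa)^{-1}(\rho+o(1))^{k-1}$ for all $k\ge1$.

Third, $X_-X_+=\sum_\alpha B_\alpha^2\otimes1=P(\bar D\circ P^T)\otimes1$. Its norm is at most $\|P\|\|P\|_F=O(n^{-1/2})$.

For complex $z$ with $|z|\ge\sqrt{\rho'}$, write

$$
z-X_{\rm free}=z\Big(1-\frac{X_-}z\Big)\Big(1-\frac{X_+}z\Big)-\frac{X_-X_+}z .
$$

By the first two estimates and Neumann series, both factors have uniformly bounded inverses for large $n$. By the third, the last term tends to zero. Hence $\|(z-X_{\rm free})^{-1}\|\le C_0$ for all such $z$, where $C_0=C_0(p,\gamma,\rho')$.

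**Transfer to $X$.** Fix such a $z$ and apply Lemma 4 to

$$
\begin{pmatrix}0&zI-X\\(zI-X)^*&0\end{pmatrix}.
$$

The estimates above give $\sigma=O(1)$. Also $v\le\sqrt2\|P\|=O(n^{-1/2})$, because the linear map $G\mapsto P(\bar D\circ G)$ has norm at most $\|P\|$ with respect to the Frobenius norm. The spectrum of the free dilation avoids $(-1/C_0,1/C_0)$. Taking $t=n^{1/4}$, we obtain $\sigma_{\min}(zI-X)\ge1/(2C_0)$ with probability tending to one.

There is a constant $C_1$ such that $\|X\|\le\|P\|\|E\|\le C_1$ with probability tending to one. Take a union bound over a fixed $1/(4C_0)$-net of the annulus $\sqrt{\rho'}\le|z|\le\sqrt{\rho'}+C_1$. The smallest singular value is $1$-Lipschitz in $z$, so $\|(zI-X)^{-1}\|\le4C_0$ on the whole annulus. In particular, all eigenvalues of $X$ lie in $|z|<\sqrt{\rho'}$. Cauchy's formula gives, for every $k$,

$$
\|X^k\|=\left\|\frac1{2\pi \mathrm i}\oint_{|z|=\sqrt{\rho'}}z^k(zI-X)^{-1}dz\right\|\le4C_0(\rho')^{(k+1)/2}.
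$$

Together with Lemma 1, this proves the theorem. ∎

### 5.4 Proof of Corollary 4

*Part 1.* Attainability follows from Theorem 2 with $\rho'$ close to $\rho$. For the converse, note that $s^\eta_{k+1}/s_k^\eta=(1-\eta)h(s_k^\eta)\le\rho<1$. Hence $s_k^\eta\to0$, the ratio tends to $(1-\eta)\rho$, and

$$
\log s_k^\eta=k\log\big((1-\eta)\rho\big)+o(k).
$$

Let $k=\lfloor(1-\alpha)k_\epsilon\rfloor$, which is $o(n)$. For small $\eta$, we have $\epsilon/s_{k+1}^\eta\to0$. By Theorem 3 and Lemma 1, the success probability of every method tends to zero.

*Part 2.* By Theorems 1 and 3, a fixed $\epsilon$ is attainable with $k$ products if $\epsilon>s_{k+1}$, and is not attainable if $\epsilon<s_{k+1}$. When $p\gamma=1$, equation (5) reads $q(1-h)=sh(q+ph)$. Therefore

$$
\frac1{s_{k+1}}-\frac1{s_k}=\frac{q+p\,h(s_k)}q\to\frac1q,
$$

and $s_k\sim q/k$.

*Part 3.* The first claim follows from Theorem 1, since $s_k\to1-p\gamma$. For the second, choose $\epsilon'\in(\epsilon,1-p\gamma)$, so that $h(\epsilon')>1$. Choose $\eta$ with $(1-\eta)h(\epsilon')\ge1$ and $1-\eta\ge\epsilon'$. Since $\varphi$ is increasing, induction gives $s_k^\eta\ge\epsilon'$ for all $k$. By Theorem 3 and Lemma 1, every method with at most $cn$ products succeeds with probability at most $\epsilon/\epsilon'+o(1)$, which stays below one. ∎
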